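\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm E}

\title{\LARGE\bf Dynamic Routing under Sensing Faults: Optimal Rate-Free Stability Conditions for Two Links and the Throughput of Many Independently Sensed Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic routing sends traffic to the links that look least congested, and a link with a failed sensor may look empty.
For two parallel links with logit routing and exponential flow functions, Xie and Jin gave a necessary condition and a sufficient condition for stability that use the steady-state probabilities of the fault modes but not the transition rates.
We determine the best conditions of this kind, and we then study the same model with many links.
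Throughout, the fault mode may be any function of a finite irreducible Markov chain.
We prove the following.
(i) For two links with arbitrarily correlated faults, the optimal necessary condition and, up to one boundary value of the demand, the optimal sufficient condition come from the concave and convex envelopes of an equilibrium flow.
(ii) For $n$ links with independent sensors whose fault probabilities are bounded away from zero, the throughput is a sum of $n$ single-link terms, up to a relative error that is uniform over capacities and transition rates. The error is $O(n^{-1/2})$ for routing sensitivity $\beta\ge1$ and $O(\sqrt{\ln n/n})$ for $\beta<1$. Its order is optimal for $\beta=1$.
(iii) In the setting of (ii) with $\beta=1$, the timing of faults can change the throughput by a factor of at most $9/8+o(1)$, and this constant is sharp.
\end{abstract}

\section{Introduction}

Route guidance depends on sensors, and sensors fail. When a failed sensor reports an empty road, the guidance system directs traffic to a link that may already be congested. An operator can usually tell what fraction of the time each sensor is down. It is harder to say how long outages last and in what order they occur. One would therefore like to know how much demand a network can carry when only the fractions are known, and how much the missing information matters.

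Xie and Jin \cite{xj} modeled this problem with two parallel links, logit routing and a four-state Markov chain of faults. Their main theorem consists of a necessary condition and a sufficient condition for stability. Both are \emph{rate-free}: they involve the chain only through its steady-state distribution. The two conditions can be far apart, and the theorem does not say how much of the gap is unavoidable. In this paper we find the optimal rate-free conditions for two links, allowing several hidden states per fault mode. In an example where the bounds of \cite{xj} place the throughput between $0.6$ and $1$, its exact infimum and supremum are $0.9$ and about $0.914$. We also take up the extension to many links proposed in \cite{xj}, in the case of parallel links with independent sensors.

The closest later work is by Tang and Jin \cite{tj}, who derived Lyapunov-based sufficient conditions for acyclic networks with Markovian disruptions. These give lower bounds on throughput. For deterministic monotone networks, Como et al.\ \cite{cls} characterized throughput using an $\ell_1$ contraction principle. In queueing theory, stability for one given input law can often be decided from saturated subsystems; see Baccelli and Foss \cite{bf} and Borst et al.\ \cite{bjl}. Such a criterion needs the full law of the input and, for many queues, the stationary behavior of a high-dimensional system. Our first result removes the former requirement for two links, and our second removes the latter asymptotically. Constant and switching inflows to a single bottleneck were compared in \cite{sams,katriel}, for a different model.

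Our analysis builds on several known ideas. Lemma~\ref{lem:comp} is a version of the contraction principle of \cite{cls}. Stationary solutions are obtained by the construction of Loynes \cite{loynes}, with infinite values allowed as in \cite{stolyar}. Lemma~\ref{lem:sat} is a saturation criterion in the spirit of \cite{bf,bjl}, and it serves only as a tool. To optimize over fault processes, we use the principle that long-run behavior in one dimension is a mixture of equilibria, which is known in singularly perturbed control \cite{al}, together with perturbed test functions \cite{kushner}. For many links, we couple the network with independent links, as in propagation of chaos \cite{sznitman}. The coupling must hold over an infinite horizon and detect the overload of a single link.

Our contributions are (i) the optimal rate-free conditions for two links, (ii) conditions for many independently sensed links whose relative gap vanishes, and (iii) closed forms for the effect of fault timing in several cases. Section~\ref{sec:model} defines the model. Section~\ref{sec:stability} states and proves the stability conditions. Section~\ref{sec:resilience} turns them into throughput formulas, and Section~\ref{sec:concluding} lists what remains open.

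\section{Parallel-link model with sensing faults}\label{sec:model}

There are $n\ge2$ parallel links and a constant demand $\eta>0$. Link $k$ has density $X_k(t)\ge0$, capacity $F_k>0$ and flow function $f_k(x_k)=F_k(1-e^{-x_k})$. A \emph{mode} is a vector $s\in\{0,1\}^n$, where $s_k=1$ means that sensor $k$ is faulty and reads zero. Given a sensitivity $\beta>0$, define the weights and routing fractions
\[
w(0,y)=e^{-\beta y},\quad w(1,y)=1,\quad
W(s,x)=\sum_{k=1}^nw(s_k,x_k),\quad
\mu_k(s,x)=\frac{w(s_k,x_k)}{W(s,x)}.
\]
The densities obey
\begin{equation}\label{eq:net}
\dot X_k=\eta\mu_k(S,X)-f_k(X_k),\qquad k=1,\dots,n.
\end{equation}
The right-hand side is bounded and Lipschitz in $X$, and it preserves the nonnegative orthant.

A \emph{fault process} is a process $S(t)=\sigma(M(t))$, where $M$ is an irreducible continuous-time Markov chain on a finite set and $\sigma$ is any map into the modes. We write $p$ for the steady-state distribution of $S$. The process is \emph{simple} if $\sigma$ is injective. The model of \cite{xj} has $n=2$ and a simple fault process.

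As in \cite{xj}, the network is \emph{stable} if there is $Z<\infty$ such that, from every initial state of $(M,X)$,
\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\frac1t\int_0^t\E|X(r)|\,dr\le Z,
\end{equation}
where $|\cdot|$ is the one-norm. The \emph{resilience score}, or throughput, $\eta^*$ is the supremum of the stable demands.

Our conditions are expressed through \emph{single-link systems}
\begin{equation}\label{eq:single}
\dot Y=g_S(Y)-f(Y),\qquad f(y)=F(1-e^{-y}),
\end{equation}
where each $g_s\ge0$ is nonincreasing and has a bounded continuous derivative. The \emph{mean outflow} is $u=\lim_{t\to\infty}\E f(Y(t))$, with $Y(0)=0$ and $M$ stationary. The limit exists by Section~\ref{sub:comp}.

For a distribution $q$ on the modes, put $g_q=\sum_sq_sg_s$, and let $K=\{q:g_q(\infty)\le F\}$. For $q\in K$, the strictly decreasing function $g_q-f$ has a unique zero $y(q)\in[0,\infty]$. The \emph{equilibrium flow} $U(q)=f(y(q))$ is continuous on the polytope $K$. Its convex and concave envelopes at $p\in K$ are
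\begin{equation}\label{eq:env}
\underline u=\min\sum_i\alpha_iU(q^i),\qquad
\overline u=\max\sum_i\alpha_iU(q^i),
\end{equation}
where both optima are over finite convex combinations $p=\sum_i\alpha_iq^i$ with all $q^i\in K$. By Carath\'eodory's theorem these are finite-dimensional problems. For $p\notin K$ we set $\underline u=\overline u=F$. The envelopes depend on the fault process only through $p$.

\section{Stability analysis}\label{sec:stability}

For two links, we normalize $F_1+F_2=1$ and number the modes $(0,0),(1,0),(0,1),(1,1)$ as $1,2,3,4$. Let $\{j,k\}=\{1,2\}$. If link $k$ is infinitely congested, link $j$ follows \eqref{eq:single} with $f=f_j$ and
\begin{equation}\label{eq:g}
g_s(y)=\begin{cases}
\eta,&s_k=0,\\
\eta/2,&s_k=s_j=1,\\
h(y):=\eta/(1+e^{\beta y}),&s_k=1,\ s_j=0.
\end{cases}
\end{equation}
Let $u_j,\underline u_j,\overline u_j$ be the mean outflow and the envelopes of this system. They depend on $\eta$. With $r_k=p_{k+1}+p_4/2$, we have $g_p(\infty)=\eta(1-r_k)$.

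\begin{thm}\label{thm:two}
Consider two links, any $\beta>0$ and any mode distribution $p$.
\begin{enumerate}
\item The network is stable for at least one fault process with distribution $p$ if and only if
\begin{equation}\label{eq:nec}
\eta<\min\{F_1+\overline u_2,\ F_2+\overline u_1\}.
\end{equation}
\item The network is stable for every fault process with distribution $p$ if
\begin{equation}\label{eq:suf}
\eta<\min\{F_1+\underline u_2,\ F_2+\underline u_1\}.
\end{equation}
If $\eta$ exceeds this minimum, the network is unstable for some fault process with distribution $p$. Equality holds for at most one $\eta$.
\end{enumerate}
\end{thm}

Thus \eqref{eq:nec} and \eqref{eq:suf} determine the supremum and infimum of $\eta^*$ given $p$. The first appendix checks that Theorem~\ref{thm:two} implies both parts of \cite[Theorem 1]{xj}.

For $n$ links, call the sensors \emph{independent} if $S_k=\sigma_k(M_k)$ for independent finite irreducible chains $M_k$. Let $\pi_k>0$ be the steady-state probability that sensor $k$ is faulty. For $\theta>0$, let $\psi_k(\theta)$ be the mean outflow of
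\begin{equation}\label{eq:dec}
\dot Y_k=\theta\,w(S_k,Y_k)-f_k(Y_k),
\end{equation}
and define
\[
\theta^*=\min_k\frac{F_k}{\pi_k},\qquad \Psi=\sum_{k=1}^n\psi_k(\theta^*).
\]

\begin{thm}\label{thm:many}
Consider $n$ links with independent sensors and $\pi_k\ge\pi_0>0$ for all $k$. There is a constant $C$, depending only on $\beta$ and $\pi_0$, such that the following hold with $\delta_n=C/\sqrt n$ if $\beta\ge1$ and $\delta_n=C\sqrt{\ln n/n}$ if $\beta<1$.
\begin{enumerate}
\item If the network is stable, then $\eta<(1+\delta_n)\Psi$.
\item If $\eta\le(1-\delta_n)\Psi$, then the network is stable.
\end{enumerate}
For $\beta=1$ and $\pi_0=1/2$, the order of $\delta_n$ is optimal: there are $c>0$ and such networks, with arbitrarily large $n$, for which $\eta^*\le(1-c/\sqrt n)\Psi$.
\end{thm}

We prepare five lemmas and then prove the necessary and the sufficient conditions in turn. The last assertion of Theorem~\ref{thm:many} is proved in the second appendix.

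\subsection{Comparison and overload}\label{sub:comp}

\begin{lem}\label{lem:comp}
Fix a path of $S$. If $X,X'$ solve \eqref{eq:net} with bounded measurable demands $\eta(t),\eta'(t)\ge0$, then for almost every $t$,
\[
\frac d{dt}\sum_k(X_k-X_k')_+\le(\eta-\eta')_+-\sum_k\big(f_k(X_k)-f_k(X_k')\big)_+.
\]
If $Y,Y'$ solve \eqref{eq:single} with bounded terms $d(t),d'(t)$ added to the right-hand side, then $\frac d{dt}(Y-Y')_+\le(d-d')_+-(f(Y)-f(Y'))_+$ almost everywhere.
\end{lem}

\begin{proof}
Let $I=\{k:X_k>X_k'\}$. The first derivative equals $\sum_{k\in I}(\dot X_k-\dot X_k')$ almost everywhere. Passing from $X'$ to $X$ does not raise any weight in $I$ and does not lower any weight outside $I$. Hence $\sum_I\mu_k(S,X)\le\sum_I\mu_k(S,X')\le1$, which gives the first claim. The second holds because each $g_s$ is nonincreasing.
\end{proof}

In particular, solutions are monotone in the initial state and in the demand, so the stable demands form an interval.

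Extend $M$ to a stationary process on $\mathbb R$, and let $X^r$ be the solution started empty at time $r$. As $r\downarrow-\infty$, $X^r(t)$ increases to a limit $X^*(t)\in[0,\infty]^n$, and $(M,X^*)$ is stationary and ergodic. The pair $(M(t),X^0(t))$ has the law of $(M(0),X^{-t}(0))$, so it converges in law to $(M(0),X^*(0))$. Since speeds are bounded, the event $\{X_k^*(t)=\infty\}$ does not depend on $t$. It therefore has probability zero or one. In the latter case we call link $k$ \emph{overloaded}.

Put $a_k=\E f_k(X_k^*)$, so that $a_k=F_k$ exactly when link $k$ is overloaded. From an empty start, the time average of the expected inflow to link $k$ has lower limit at least $a_k$. If the link is not overloaded, then $X_k^0(t)/t$ is bounded and tends to zero in probability, so this average converges to $a_k$. Consequently,
\begin{equation}\label{eq:balance}
\sum_ka_k\le\eta,\quad\text{with equality if no link is overloaded.}
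\end{equation}

The same construction gives a stationary $Y^*$ for \eqref{eq:single}, with $u=\E f(Y^*)$. Let $v=\E g_S(Y^*)$ be the mean inflow. If $Y^*$ is finite, then $g_p(\infty)\le v=u<F$. Otherwise $g_p(\infty)=v\ge u=F$. Hence
\begin{equation}\label{eq:uv}
Y^*<\infty\iff g_p(\infty)<F,\qquad u=\min\{v,F\},\qquad u=v\ \text{ if }p\in K.
\end{equation}
If all $g_s$ are multiplied by a parameter $\theta$, then $Y^*$ is nondecreasing in $\theta$ by Lemma~\ref{lem:comp}. Therefore
\begin{equation}\label{eq:scale}
u\text{ is nondecreasing in }\theta,\qquad v/\theta\text{ and }u/\theta\text{ are nonincreasing in }\theta.
\end{equation}

\begin{lem}\label{lem:over}
The network is stable if and only if no link is overloaded.
\end{lem}

\begin{proof}
If link $k$ is overloaded, then $\E X_k^0(t)\to\infty$, so \eqref{eq:stable} fails for some initial state of $M$.

Suppose that no link is overloaded, and let $\epsilon=\frac13\min_k(F_k-a_k)>0$. The difference $f_j(X_j^*(t))-f_j(X_j^0(t))$ is nonnegative and its mean tends to zero. By the ergodic theorem, $\frac1T\int_0^Tf_j(X_j^0)\,dt\to a_j$ in $L^1$. As $M$ has finitely many states, we can fix $T$ such that, from every initial state of $M$,
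\[
\sum_j\Big|\E\frac1T\int_0^Tf_j(X_j^0)\,dt-a_j\Big|\le\epsilon.
\]
Choose $R$ with $f_k(R-F_kT)\ge F_k-\epsilon$ for all $k$. Let $X(0)=x$ with $x_k\ge R$ for some $k$. On $[0,T]$ we have $X_k\ge R-F_kT$ and $X_j\ge X_j^0$ for all $j$. By \eqref{eq:balance},
\[
\E|X(T)|-|x|\le T\Big(\eta-\sum_{j\ne k}a_j-F_k+2\epsilon\Big)\le-\epsilon T.
\]
The increment $|X(T)|-|x|$ is bounded. Hence there is $C_0$ such that, from every initial state,
\[
\E|X(T)|^2\le|x|^2-2\epsilon T|x|+C_0.
\]
Summing over successive intervals gives $\limsup_N\frac1N\sum_{i<N}\E|X(iT)|\le C_0/(2\epsilon T)$. Since $|X|$ grows by at most $\eta T$ within an interval, \eqref{eq:stable} follows.
\end{proof}

\begin{lem}\label{lem:sat}
A two-link network with a given fault process is stable if and only if $\eta<\min\{F_1+u_2,F_2+u_1\}$.
\end{lem}

\begin{proof}
Let $Y$ follow \eqref{eq:g}, and start $X$ and $Y$ empty. Then $X_j$ solves the same equation with the added term $d=\eta\mu_j(S,X)-g_S(X_j)\le0$, so $a_j\le u_j$. If the network is stable, then $\eta=a_k+a_j<F_k+u_j$.

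Conversely, let link $k$ be overloaded. By \eqref{eq:balance}, $\eta\ge F_k+a_j$, so it suffices to show $a_j\ge u_j$. This is clear if link $j$ is overloaded. Otherwise $X_j(t)$ is tight while $X_k(t)\to\infty$ in probability, so $\E|d(t)|\to0$. By Lemma~\ref{lem:comp}, the time average of $\E(f_j(Y)-f_j(X_j))_+$ tends to zero, which gives $a_j\ge u_j$.
\end{proof}

\subsection{Range of the mean outflow}

\begin{lem}\label{lem:env}
For a single-link system, the infimum and supremum of $u$ over all fault processes with distribution $p$ are $\underline u$ and $\overline u$.
\end{lem}

\begin{proof}
If $g_p(\infty)\ge F$, then $u=F$ by \eqref{eq:uv}. Both envelopes also equal $F$: in the case of equality, every $q^i$ with positive weight in \eqref{eq:env} has $g_{q^i}(\infty)=F$. So assume $g_p(\infty)<F$. Then $Y^*$ is a finite stationary solution of \eqref{eq:single}.

Let $\zeta$ be continuous with compact support. Applying stationarity to a primitive of $\zeta$ gives
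\[
\E\big[\zeta(Y^*)\big(g_S(Y^*)-f(Y^*)\big)\big]=0.
\]
Hence the conditional law $Q$ of $S$ given $Y^*$ satisfies $g_Q(Y^*)=f(Y^*)$ almost surely. Thus $Q\in K$ and $f(Y^*)=U(Q)$. The point $(p,u)=\E(Q,U(Q))$ lies in the convex hull of the compact graph of $U$, so $\underline u\le u\le\overline u$.

To approach the bounds, take any convex combination $p=\sum_i\alpha_iq^i$ with $\alpha_i>0$. Define a chain $M=(J,S)$ on the pairs $(i,s)$ with $q_s^i>0$ as follows. At rate $1/\epsilon$, redraw $S$ from $q^J$. At rate $\epsilon$, redraw $(J,S)$ from the law $\alpha_iq_s^i$. This chain is irreducible and has that law as its steady state, so $S$ has distribution $p$.

Let $\phi_i$ be $C^2$ functions that are bounded below, with $\phi_i'$, $\phi_i''$ and all differences $\phi_i-\phi_{i'}$ bounded. Put
\[
V(i,s,y)=\phi_i(y)+\epsilon\phi_i'(y)\big(g_s(y)-g_{q^i}(y)\big).
\]
In the generator of $(J,S,Y)$ applied to $V$, the flow contributes $\phi_i'(g_s-f)+O(\epsilon)$, the fast jumps contribute $-\phi_i'(g_s-g_{q^i})$, and the slow jumps contribute $O(\epsilon)$. So $\mathcal LV=\phi_i'(g_{q^i}-f)+O(\epsilon)$, uniformly in the state. Apply Dynkin's formula from $Y(0)=0$, divide by $t$ and let $t\to\infty$. Since $V$ is bounded below,
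\begin{equation}\label{eq:test}
\E\big[\phi_J'(Y^*)\big(f(Y^*)-g_{q^J}(Y^*)\big)\big]\le O(\epsilon).
\end{equation}

Suppose that $g_{q^i}(\infty)<F$ for all $i$, so that $y_i=y(q^i)$ is finite. Take $\phi_i(y)=\sqrt{1+(y-y_i)^2}$. The integrand in \eqref{eq:test} is then nonnegative, and it is bounded away from zero outside each neighborhood of $y_J$. Hence $Y^*-y_J\to0$ in probability as $\epsilon\to0$, and
\begin{equation}\label{eq:real}
u\to\sum_i\alpha_iU(q^i).
\end{equation}
Finally, in an optimal combination for \eqref{eq:env}, replace each $q^i$ by $(1-\tau)q^i+\tau p$. Then \eqref{eq:real} applies, and continuity of $U$ completes the proof as $\tau\downarrow0$.
\end{proof}

\subsection{Concentration of the total weight}

Assume the setting of Theorem~\ref{thm:many}. Start the network and the systems \eqref{eq:dec} empty, with the same stationary fault process. Write $W^X=W(S,X)$, $W^Y=W(S,Y)$ and
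\[
\langle A\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\E A(t)\,dt.
\]
Let $\Lambda(\theta)=\theta\sum_k\E w(S_k,Y_k^*)$ be the total mean inflow of the systems \eqref{eq:dec}. Since $\pi_k\theta^*\le F_k$ for all $k$, \eqref{eq:uv} and \eqref{eq:scale} give
\begin{equation}\label{eq:Lambda}
\Lambda(\theta^*)=\Psi,\qquad \pi_0n\theta\le\Lambda(\theta)\le n\theta,\qquad \Lambda(\theta)/\theta\text{ is nonincreasing.}
\end{equation}
Set
\[
b=\min\{\beta,1\},\quad B=\max\{\beta,1\},\quad
\kappa=\frac12\sqrt{\Big(\frac1b-1\Big)\frac{\ln n}n},\quad C_1=1+\frac{2B}{\pi_0}.
\]
Note that $\kappa=0$ when $\beta\ge1$. We use Hoeffding's inequality \cite{hoeffding}: a sum of $n$ independent $[0,1]$-valued variables exceeds its mean by $nr$ or more with probability at most $e^{-2nr^2}$, and the same bound holds for the lower tail.

\begin{lem}\label{lem:conc}
Let $0<\theta\le2\theta^*$.
\begin{enumerate}
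\item If $\eta\le\Lambda(\theta)-\kappa n\theta$, then $\langle(\eta-\theta W^X)_+\rangle\le C_1\theta\sqrt n$.
\item If $\eta\ge\Lambda(\theta)+\kappa n\theta$, then $\langle(\theta W^X-\eta)_+\rangle\le C_1\theta\sqrt n$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the first case. As $t\to\infty$, $W^Y(t)$ converges in law to a sum of $n$ independent $[0,1]$-valued variables with total mean $\Lambda(\theta)/\theta$. Therefore
\[
\varepsilon:=\frac{\langle(\eta-\theta W^Y)_+\rangle}{n\theta}
\le\int_\kappa^\infty e^{-2nr^2}dr\le\frac{e^{-2n\kappa^2}}{\sqrt n}=n^{-1/(2b)}.
\]
The vector $Y$ solves the network equation \eqref{eq:net} exactly, with the time-varying demand $\theta W^Y$. Integrating Lemma~\ref{lem:comp} and using $F_k\ge\pi_0\theta^*\ge\pi_0\theta/2$, we get
\[
\Big\langle\frac1n\sum_k(e^{-Y_k}-e^{-X_k})_+\Big\rangle\le\frac{2\varepsilon}{\pi_0}.
\]
For $z,\tilde z\in[0,1]$ we have $(z^\beta-\tilde z^\beta)_+\le B(z-\tilde z)_+^b$. Jensen's inequality, applied jointly over links, time and chance, yields
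\[
\langle(W^Y-W^X)_+\rangle\le Bn(2\varepsilon/\pi_0)^b\le2B\sqrt n/\pi_0.
\]
Multiply by $\theta$ and add $n\theta\varepsilon\le\theta\sqrt n$ to obtain the claim. The second case uses the upper tail of $W^Y$ and exchanges $X$ and $Y$ in Lemma~\ref{lem:comp}.
\end{proof}

We now fix the constant in Theorem~\ref{thm:many}. Let $\gamma=3C_1/(\pi_0^2\sqrt n)$. Choose $n_0=n_0(\beta,\pi_0)$ such that
\begin{equation}\label{eq:n0}
\gamma<1\quad\text{and}\quad ne^{-\pi_0^2n/2}<\frac{C_1}{\pi_0\sqrt n}\qquad\text{for }n\ge n_0.
\end{equation}
Then choose $C$ so that $\delta_n\ge\gamma+2\kappa/\pi_0$ for all $n\ge2$ and $\delta_n>1/\pi_0$ for $2\le n<n_0$.

\subsection{Proof of the necessary conditions}\label{sub:nec}

\emph{Two links.} By Lemmas~\ref{lem:sat} and~\ref{lem:env}, stability implies \eqref{eq:nec}. Conversely, assume \eqref{eq:nec}, so that $\eta<1$. Since $r_1+r_2\le1=F_1+F_2$, some $k$ has $\eta r_k<F_k$. For this $k$ and every fault process, \eqref{eq:uv} gives
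\begin{equation}\label{eq:safe}
u_j\ge\min\{\eta(1-r_k),F_j\}>\eta-F_k.
\end{equation}
So one of the two inequalities in Lemma~\ref{lem:sat} always holds. By Lemma~\ref{lem:env}, some fault process satisfies the other.

\medskip\noindent
\emph{Many links.} Suppose $\eta\ge(1+\delta_n)\Psi$, and choose $k$ with $F_k=\pi_k\theta^*$. If $n<n_0$, then $\eta>n\theta^*$ by \eqref{eq:Lambda}. Link $k$ receives at least $\eta/n$ while its sensor is faulty, so its mean inflow exceeds $F_k$ and the network is unstable.

Let $n\ge n_0$ and $\theta=(1+\gamma)\theta^*$. By \eqref{eq:Lambda},
\[
\eta\ge(1+\gamma)\Psi+2\kappa n\theta^*\ge\Lambda(\theta)+\kappa n\theta.
\]
Put $\Theta=\eta/W^X$, which is the inflow to any link with a faulty sensor. If $\Theta<\theta$, then $W^X>\eta/\theta\ge\pi_0n$. Lemma~\ref{lem:conc} thus gives
\[
\langle(\theta-\Theta)_+\rangle\le\frac{\langle(\theta W^X-\eta)_+\rangle}{\pi_0n}\le\frac{2C_1\theta^*}{\pi_0\sqrt n}.
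\]
The inflow to link $k$ is at least $\theta S_k-(\theta-\Theta)_+$. Hence
\[
\liminf_{T\to\infty}\frac{\E X_k(T)}T\ge\pi_k\theta-\frac{2C_1\theta^*}{\pi_0\sqrt n}-F_k
\ge\theta^*\Big(\pi_0\gamma-\frac{2C_1}{\pi_0\sqrt n}\Big)>0,
\]
and the network is unstable. \hfill$\square$

\subsection{Proof of the sufficient conditions}

\emph{Two links.} If \eqref{eq:suf} holds, Lemmas~\ref{lem:sat} and~\ref{lem:env} give stability for every fault process. If $\eta>F_k+\underline u_j$, they give a fault process with $\eta>F_k+u_j$, for which the network is unstable. By \eqref{eq:scale}, $u_j/\eta$ is nonincreasing in $\eta$ for each process, and so is its infimum $\underline u_j/\eta$. The right-hand side of \eqref{eq:suf} divided by $\eta$ is therefore strictly decreasing, and it equals one at most once.

\medskip\noindent
\emph{Many links.} The condition is empty for $n<n_0$. Let $n\ge n_0$, $\eta\le(1-\delta_n)\Psi$ and $\theta=(1-\gamma)\theta^*$. By \eqref{eq:Lambda}, $\eta\le\Lambda(\theta)-\kappa n\theta$ and $\eta\le n\theta^*$.

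At any time, at least $\pi_0n/2$ sensors are faulty except with probability $e^{-\pi_0^2n/2}$ or less. When that many are faulty, $W^X\ge\pi_0n/2$, and so
\[
\eta\mu_k(S,X)\le\theta w(S_k,X_k)+\frac2{\pi_0n}(\eta-\theta W^X)_+.
\]
Otherwise we bound this inflow by $n\theta^*$. Suppose that link $k$ is overloaded. Then $\E w(S_k,X_k)\to\pi_k$ and $\langle\eta\mu_k(S,X)\rangle\ge F_k$. By Lemma~\ref{lem:conc},
\[
\pi_k\theta^*\le F_k\le\pi_k\theta+\frac{2C_1\theta^*}{\pi_0\sqrt n}+n\theta^*e^{-\pi_0^2n/2}.
\]
But $\pi_k(\theta^*-\theta)\ge3C_1\theta^*/(\pi_0\sqrt n)$, which contradicts \eqref{eq:n0}. So no link is overloaded, and Lemma~\ref{lem:over} gives stability. \hfill$\square$

\section{Resilience analysis}\label{sec:resilience}

We now evaluate the envelopes. Section~\ref{sub:rates} measures the effect of the transition rates on two links. Section~\ref{sub:hetero} treats large networks with unequal capacities.

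\subsection{Impact of transition rates on two links}\label{sub:rates}

As in \cite{xj}, let $\underline x_j$ be the solution of $h(y)=f_j(y)$.

\begin{prp}\label{prp:two}
Let $n=2$ and $\beta\ge1$.
\begin{enumerate}
\item Condition \eqref{eq:nec} holds if and only if $\eta<1$ and, for both choices of $(k,j)$,
\begin{equation}\label{eq:closed}
\eta r_k-F_k<(1-e^{-\underline x_j})\min\big\{F_jp_{k+1},\ F_j-\eta(1-r_k)\big\}.
\end{equation}
Part 1 of Theorem~\ref{thm:two} remains true if only simple fault processes are allowed.
\item If $p_4=0$, part 2 of Theorem~\ref{thm:two} also remains true for simple fault processes. If moreover $\beta=1$, then, given $p$,
\begin{equation}\label{eq:inf}
\inf\eta^*=\min\Big\{1,\ \frac{F_1(1+F_2)}{F_1+p_2F_2},\ \frac{F_2(1+F_1)}{F_2+p_3F_1}\Big\}.
\end{equation}
\end{enumerate}
\end{prp}

\begin{proof}
Fix $(k,j)$. Write $F=F_j$, $z_0=e^{-\underline x_j}$ and $U_0=h(\underline x_j)=F(1-z_0)$. Let $\ell=k+1$ be the mode in which only sensor $k$ is faulty.

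\emph{Part 1.} If $g_p(\infty)\ge F$, the inequality $\eta<F_k+\overline u_j$ reads $\eta<1$. It implies \eqref{eq:closed}, because then $\eta r_k-F_k<F-\eta(1-r_k)\le0$. So assume $g_p(\infty)<F$. In view of Section~\ref{sub:nec}, it suffices to prove that
\begin{equation}\label{eq:cav}
\overline u_j=g_p(\infty)+U_0\min\{p_\ell,\ 1-g_p(\infty)/F\}
\end{equation}
and that simple processes approach this value.

For $q\in K$, put $y=y(q)$, $z=e^{-y}$ and $\Gamma=U(q)-g_q(\infty)=q_\ell h(y)$. Every $g_s$ is at least $h$, so $y\ge\underline x_j$. Hence, for any $\beta>0$,
\begin{equation}\label{eq:Gamma}
\Gamma\le q_\ell U_0.
\end{equation}
Also $U(q)\le\eta-q_\ell(\eta-h(y))$ and $h(y)=(\eta-h(y))z^\beta$. Since $\beta\ge1$,
\[
\Gamma\le(\eta-U(q))z^\beta\le(\eta-U_0)z_0^{\beta-1}z=U_0z/z_0.
\]
Substituting $Fz=F-g_q(\infty)-\Gamma$ gives $\Gamma\le U_0(1-g_q(\infty)/F)$. This bound and \eqref{eq:Gamma} are affine in $q$, so ``$\le$'' holds in \eqref{eq:cav}.

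If $p_\ell\in\{0,1\}$, every process has $u_j=g_p(\infty)+p_\ell U_0$, and we are done. Otherwise write $p=p_\ell q^1+(1-p_\ell)q^2$, where $q^1$ is the point mass at $\ell$. The supports are disjoint, so the chain in Lemma~\ref{lem:env} is simple. The function $g_{q^2}$ is constant. If $g_{q^2}<F$, then \eqref{eq:real} gives $u_j\to g_p(\infty)+p_\ell U_0$.

If $g_{q^2}\ge F$, use \eqref{eq:test} with $\phi_1(y)=-\exp(-(y-\underline x_j)^2)$ and $\phi_2(y)=e^{-y}$. The integrand is positive at every finite point except $(J,y)=(1,\underline x_j)$. Thus any subsequential limit law of $(J,Y^*)$ on $\{1,2\}\times[0,\infty]$ has some mass $\alpha$ at that point and the rest at $y=\infty$. In the limit, the identity $u=v$ becomes
\[
\alpha U_0+(1-\alpha)F=g_p(\infty)+\alpha U_0.
\]
So $\alpha=1-g_p(\infty)/F$ and $u_j\to g_p(\infty)+\alpha U_0$. In both cases the limit is at least the right-hand side of \eqref{eq:cav}.

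\emph{Part 2.} If $p_4=0$, only distributions with $q_4=0$ enter \eqref{eq:env}. For these, $U=U(q)$ solves
\[
\eta q_\ell=\chi(U):=(\eta-U)\big(1+(1-U/F)^\beta\big).
\]
On $[0,\min\{\eta,F\}]$, both factors are nonnegative, decreasing and convex. So $\chi$ is strictly decreasing and convex, and its inverse is convex. Hence $\underline u_j=U(p)$ for $p\in K$. When $g_p(\infty)<F$, this value is approached in \eqref{eq:real} with the one-term combination, whose chain is simple. When $g_p(\infty)\ge F$, every process attains $\underline u_j$.

Now let $\beta=1$ and $\eta<1$. Then $\chi$ decreases on $(-\infty,\min\{\eta,F\}]$, an interval containing $\eta-F_k$. For $p\in K$, the inequality $\underline u_j>\eta-F_k$ is therefore equivalent to
\[
\eta p_\ell<\chi(\eta-F_k)=F_k(1+F-\eta)/F.
\]
For $p\notin K$ both inequalities hold, since $\eta p_\ell<\eta-F<F_k$. Solving for $\eta$ gives \eqref{eq:inf}.
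\end{proof}

The first term of the minimum in \eqref{eq:closed} gives the necessary condition of \cite{xj}, with strict inequality. The second term is the only further constraint needed when $\beta\ge1$.

For example, take $F_1=F_2=1/2$, $\beta=1$ and $p=(1/3,2/3,0,0)$. Proposition 1 of \cite{xj} gives $\eta^*\ge0.6$, and the necessary condition there excludes no $\eta<1$. By \eqref{eq:inf}, $\inf\eta^*=0.9$. By \eqref{eq:closed}, $\sup\eta^*=(1-z^2)/(2z)\approx0.914$, where $z$ is the root of $z^3-7z+3$ in $(0,1)$.

For any $\beta>0$, \eqref{eq:safe} shows that $\eta^*=1$ whenever $r_1\le F_1$ and $r_2\le F_2$. This covers identical links with $p_2=p_3$. In that case, the dependence on failure probability and correlation found in \cite[Section 4.1]{xj} belongs to the lower bound, while the resilience score itself is constant.

\subsection{Impact of unequal capacities in large networks}\label{sub:hetero}

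Let $\underline\psi_k(\theta)$ and $\overline\psi_k(\theta)$ be the envelopes for \eqref{eq:dec}. Let $\underline\Psi$ and $\overline\Psi$ be their sums over $k$ at $\theta=\theta^*$.

\begin{prp}\label{prp:many}
In the setting of Theorem~\ref{thm:many}, fix all $F_k$ and $\pi_k$, and let the independent fault processes vary. Then
\[
|\inf\eta^*-\underline\Psi|\le\delta_n\underline\Psi,\qquad
|\sup\eta^*-\overline\Psi|\le\delta_n\overline\Psi,\qquad
\overline\Psi\le2\underline\Psi.
\]
If $\beta=1$, then for $0<\theta\le F_k/\pi_k$,
\begin{equation}\label{eq:psi}
\underline\psi_k(\theta)=\frac{\theta F_k}{F_k+(1-\pi_k)\theta},\qquad
\overline\psi_k(\theta)=\frac{\theta\,(F_k+\pi_k\min\{\theta,F_k\})}{F_k+\theta}.
\end{equation}
In this case $\overline\Psi\le\frac98\underline\Psi$, and $9/8$ cannot be lowered.
\end{prp}

\begin{proof}
The first two bounds follow from Theorem~\ref{thm:many} and Lemma~\ref{lem:env}, since $\delta_n$ does not depend on the fault processes.

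Drop the index $k$ and identify $q$ with its fault probability, so that $K=[0,\min\{1,F/\theta\}]$. We have $U(q)=\theta q+(1-q)\theta e^{-\beta y(q)}$ and $y(q)\ge y(0)$. Hence
\[
\max\{U(0),\theta q\}\le U(q)\le U(0)+\theta q.
\]
The left side is convex and the right side is affine, so $\overline\psi\le2\underline\psi$.

For $\beta=1$, $U(q)=\theta F/(F+(1-q)\theta)$ is convex. Its convex envelope is $U$ itself, and its concave envelope is the chord over $K$. This gives \eqref{eq:psi}. With $t=\theta/F$,
\[
\frac{\overline\psi}{\underline\psi}-1=
\begin{cases}
\pi(1-\pi)t^2/(1+t),&t\le1,\\
\pi(1-\pi t)/(1+t),&t\ge1.
\end{cases}
\]
Both expressions are at most $1/8$. For sharpness, take all $\pi_k=1/2$, $F_1=1/2$ and $F_k=1$ for $k\ge2$. Then $\theta^*=1$, $\underline\Psi=\frac12+\frac23(n-1)$ and $\overline\Psi=\frac12+\frac34(n-1)$.
\end{proof}

The last example shows how much one weak link matters. If $F_1$ were also $1$, we would have $\Psi=n$. Halving this single capacity removes, asymptotically, between a quarter and a third of the throughput of the whole network.

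\section{Concluding remarks}\label{sec:concluding}

We found the optimal rate-free stability conditions for two links, and an asymptotically exact throughput formula for many links with independent sensors and fault probabilities bounded away from zero. Three questions remain. First, optimality in Theorem~\ref{thm:two} is over fault processes that may have hidden states. Within the simple chains of \cite{xj}, we proved optimality of the necessary condition only for $\beta\ge1$, and of the sufficient condition only for $\beta\ge1$ and $p_4=0$. Second, we do not know whether the logarithm in Theorem~\ref{thm:many} is needed for $\beta<1$. Third, optimal rate-free conditions for three or more links with correlated faults are not obtained here.

\section*{Appendices}

\subsection*{Theorem~\ref{thm:two} implies the conditions of Xie and Jin}

By \eqref{eq:Gamma}, $\overline u_j\le\eta(1-r_k)+p_{k+1}h(\underline x_j)$ for every $\beta>0$. For $p\notin K$ this bound is trivial. So \eqref{eq:nec} implies $\eta<1$ and
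\[
\eta\Big(\frac{p_{k+1}}{1+e^{-\beta\underline x_j}}+\frac{p_4}2\Big)<F_k,
\]
which yields the necessary condition of \cite{xj}.

Their sufficient condition asks for $\xi\in\mathbb R_{\ge0}^2$ such that $\sum_sp_s\Delta_s<0$, where
\[
\Delta_s=\max_{k=1,2}\{\eta\mu_k(s,\xi)-f_k(\xi_k)\}.
\]
Assume this, and put $c=f_1(\xi_1)+f_2(\xi_2)-\eta$. The two terms in the maximum sum to $-c$, so $\Delta_s\ge-c/2$. Hence $c>0$ and $\eta<1$, which gives $\eta<F_k+\underline u_j$ when $p\notin K$.

Now let $q\in K$. If $y(q)\le\xi_j$, then $U(q)\ge g_q(\xi_j)\ge\eta\sum_sq_s\mu_j(s,\xi)$. If $y(q)>\xi_j$, then $\eta-F_k-U(q)\le-c$. In either case,
\[
\eta-F_k-U(q)\le\sum_sq_s\Delta_s.
\]
For $p\in K$, averaging over a minimizing combination gives $\eta-F_k-\underline u_j\le\sum_sp_s\Delta_s<0$. Thus \eqref{eq:suf} holds.

\subsection*{Optimality of the error in Theorem~\ref{thm:many}}

Let $\beta=1$ and all $\pi_k=1/2$. For a link of capacity one and $|D|\le1/2$, \eqref{eq:psi} gives
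\begin{equation}\label{eq:kink}
\overline\psi(1+D)=\frac34+\frac D2-\frac{|D|}8+O(D^2).
\end{equation}
We build a network in which the effective value of $\theta$ fluctuates slowly around this corner. All implied constants below are absolute.

Fix $\rho\in(0,1]$, let $N$ be large and put $m=\lfloor\rho N\rfloor$. Group $\mathcal A$ has $N$ links of capacity $1/2$, whose sensors are two-state chains with both rates equal to $\lambda$. Group $\mathcal B$ has $m$ links of capacity one. Their sensors are independent copies of a fault process with $\psi(1)\ge3/4-1/m$, which exists by Lemma~\ref{lem:env}. Then $\theta^*=1$ and
\[
\Psi_0-1\le\Psi\le\Psi_0,\qquad\text{where }\Psi_0=N/2+3m/4.
\]

Let $L(t)$ count the faulty sensors in $\mathcal A$, and let $\mathcal E$ be the event $|L-N/2|\le N/4$. Put $D=(N/2-L)/\Psi_0$ on $\mathcal E$ and $D=0$ otherwise. Then
\[
\Pr(\mathcal E^c)\le2e^{-N/8},\qquad|D|\le\tfrac12,\qquad\E D=0,\qquad\E D^2\le1/N.
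\]
By the central limit theorem, $\E|D|\ge c_0/\sqrt N$ for large $N$, with an absolute $c_0>0$.

For $j\in\mathcal B$ and $\theta\in[1/2,3/2]$, let $Y_j^{*,\theta}$ be the stationary solution of \eqref{eq:dec}. It is finite by \eqref{eq:uv} and is at most $Y_j^{*,3/2}$. The latter has finite mean. Indeed, for $\theta=3/2$ the inflow at infinite density averages $3/4<1$. Over a sufficiently long fixed interval, the expected increment from any sufficiently large density is therefore below a negative constant. The quadratic estimate in Lemma~\ref{lem:over} then bounds the time average of $\E Y_j(t)$, which increases to $\E Y_j^{*,3/2}$ from an empty start. We may thus choose $\lambda>0$ with $\lambda Nm\,\E Y_j^{*,3/2}\le1$.

Define the reference processes and their total weight by
\[
\hat Y_j(t)=Y_j^{*,1+D(t)}(t),\qquad H=\sum_{j\in\mathcal B}w(S_j,\hat Y_j).
\]
Given $L$, the terms of $H$ are independent with mean $\psi(1+D)/(1+D)$. By \eqref{eq:scale}, this mean lies between $\psi(1)$ and $\psi(1)/(1+D)$, so it is within $2|D|+1/m$ of $3/4$. Hence
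\[
\E|H-3m/4|\le\sqrt m/2+2m/\sqrt N+1\le4\sqrt m.
\]

Suppose that a demand $\eta\le\Psi_0$ is stable, and start $X$ empty. Let $I=\{j\in\mathcal B:X_j>\hat Y_j\}$ and $H_I=\sum_{j\in I}w(S_j,\hat Y_j)$. Group $\mathcal A$ has total weight at least $L$. As in Lemma~\ref{lem:comp}, the inflow to $I$ is at most $\eta H_I/(L+H)$. So, between jumps of $L$,
\[
\frac d{dt}\sum_{j\in\mathcal B}(X_j-\hat Y_j)_+\le\Xi-\sum_{j\in\mathcal B}\big(f_j(X_j)-f_j(\hat Y_j)\big)_+,\qquad
\Xi=H\Big(\frac\eta{L+H}-1-D\Big)_+.
\]
Always $\Xi\le\eta$. On $\mathcal E$ we have $L+H=(1-D)\Psi_0+(H-3m/4)\ge N/4$, so
\[
\Xi\le\frac{4m}N\Big(\Psi_0D^2+\frac32|H-3m/4|\Big).
\]
Therefore $\E\Xi=O(1+m^{3/2}/N)$. The jumps of $L$ occur at rate $\lambda N$, independently of the sensors in $\mathcal B$. Each raises $\sum_{\mathcal B}(X_j-\hat Y_j)_+$ by at most $\sum_{\mathcal B}Y_j^{*,3/2}$. By the choice of $\lambda$, they add at most one per unit time in expectation. Averaging over time gives
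\[
\sum_{j\in\mathcal B}a_j\le m\,\E\psi(1+D)+O(1+m^{3/2}/N).
\]
Combining this with \eqref{eq:balance}, $\psi\le\overline\psi$ and \eqref{eq:kink}, we obtain
\[
\eta\le\Psi_0-\frac{c_0\rho}8\sqrt N+O(1+\rho^{3/2}\sqrt N).
\]
Fix $\rho$ small enough. For large $N$, the right-hand side is at most $\Psi-c'\sqrt N$ with $c'>0$. The stable demands form an interval starting at zero, so $\eta^*\le\Psi-c'\sqrt N$. Since $\Psi\le n\le2N$, this gives $\eta^*\le(1-c/\sqrt n)\Psi$ with $c=c'/\sqrt2$. \hfill$\square$

\end{document}
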